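\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Completeness of Spectral Norm Bounds for Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of the spectral norms of the layers of a convolutional network bounds its Euclidean Lipschitz constant. This bound can be very loose, and constraining it is widely held to make ReLU networks inexpressive. We prove that, with enough depth and width, the constraint loses nothing. Every zero-padded ReLU convolutional network on bounded images can be rewritten as another one that computes exactly the same map at every image size, and whose product of spectral norms is arbitrarily close to the true Lipschitz constant. We also determine all activation functions for which networks with product at most one approximate every $1$-Lipschitz map. ReLU, leaky ReLU and softplus have this property, whereas tanh, the sigmoid and GELU, scaled to be $1$-Lipschitz, do not. In particular, we answer the question of Anil, Lucas and Grosse on the universality of GroupSort networks under spectral norm constraints. Finite data can be interpolated by networks of polynomial size, and the best error of a depth-$L$ ReLU network on the absolute value has order exactly $1/L$.
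\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are standard tools for processing images, and much of what can be guaranteed about them rests on the singular values of their layers. If the activation function is $1$-Lipschitz, the product of the spectral norms of the layers bounds the Lipschitz constant of the network. This product appears in generalization bounds \cite{bartlett} and in robustness certificates \cite{tsuzuku}. It is also the quantity that spectral regularization and normalization keep under control \cite{yoshida,miyato}.

For this reason, much effort has gone into the spectrum of a single convolutional layer. Sedghi et al.\ \cite{sedghi} computed it for circular padding, and Singla and Feizi \cite{singla} gave inexpensive bounds on the spectral norm. Yi \cite{yi} treated zero padding through the spectral density matrix of the layer, bounded the spectral norm independently of the image size, and used the resulting bounds to regularize ReLU networks. More accurate bounds were obtained by Delattre et al.\ \cite{delattre}.

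However, even exact knowledge of each layer gives only an upper bound for the network, and several results suggest that this bound is too restrictive. Huster et al.\ \cite{huster} showed that ReLU networks with weights of $\infty$-norm at most one cannot compute the absolute value. Anil, Lucas and Grosse \cite{anil} showed that a scalar network with spectral norms at most one and a monotone $1$-Lipschitz activation is affine if its gradient has norm one almost everywhere. Neumayer et al.\ \cite{neumayer} found further obstructions to exact representation. These results led to architectures in which ReLU is replaced by sorting or by splines \cite{anil,li,neumayer}.

The known positive results concern other settings. Anil et al.\ \cite{anil} proved that networks with the GroupSort activation approximate all scalar $1$-Lipschitz functions when the layers after the first are constrained in the $\infty$-norm, and they left the case of spectral norms open. Neumayer et al.\ \cite{neumayer} proved universality in one variable for spline activations. Murari et al.\ \cite{murari} proved it for scalar functions and a residual architecture. The basic question about spectral regularization thus remains: which maps can be realized when the product of the spectral norms is at most one?

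\paragraph{Our Contributions}
We answer this question for multi-channel CNNs with zero padding, with vector-valued output, and uniformly in the image size. Fully-connected networks are a special case. There are three main results.
\begin{itemize}
\item The Lipschitz constant of a ReLU CNN equals the infimum of the product of spectral norms over all ReLU CNNs that compute exactly the same map (Theorem~\ref{thm:exact}).
\item Networks with product at most one approximate all $1$-Lipschitz maps if and only if the activation violates an explicit three-point inequality (Theorem~\ref{thm:activation}). ReLU violates it. This also settles the question of \cite{anil} for GroupSort.
\item Networks of polynomial size interpolate finite data with a nearly optimal product (Theorem~\ref{thm:size}). The obstruction of \cite{anil} disappears with depth at the exact rate $1/L$ for the absolute value (Theorem~\ref{thm:depth}).
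\end{itemize}
The results concern what networks can represent, and we make no claim about training. Notation and the results we quote are collected in Section~\ref{sec:prelim}.

\section{Convolutional Neural Networks}

\subsection{Linear Convolutional Layers and Local Maps}

Let $\Lambda_n=\{1,\dots,n\}^2$ and $B_r=\{-r,\dots,r\}^2$. An image with $c$ channels is an element $x=(x_v)_{v\in\Lambda_n}$ of $(\RR^c)^{\Lambda_n}$, with the Euclidean norm. A filter is a finite family of matrices $T_k$, $k\in\ZZ^2$. Its linear convolutional layer and its spectral density matrix are
\[
(Tx)_v=\sum_k T_kx_{v-k}\quad(v\in\Lambda_n),\qquad F(\omega)=\sum_kT_ke^{\jmath k\cdot\omega},
\]
where $x$ is padded with zeros. Put $\norm{F}_2=\max_\omega\norm{F(\omega)}_2$. Since $T$ is a compression of the convolution on $\ZZ^2$, we have $\norm{T}_2\le\norm{F}_2$ for every $n$ \cite[Lemma~4]{yi}.

Let $\phi:\RR\to\RR$ have Lipschitz constant exactly $1$. A \emph{$\phi$-network} of depth $L\ge0$ is a map
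\[
\Nc=A_L\circ\phi\circ A_{L-1}\circ\dots\circ\phi\circ A_0 .
\]
Here $\phi$ acts entrywise, and $A_l$ is a linear convolutional layer with spectral density matrix $F_l$, followed by one bias per channel. The same weights are used for all $n$. The \emph{spectral product} of $\Nc$ is
\[
\Pi(\Nc)=\prod_{l=0}^L\norm{F_l}_2 .
\]
Fully-connected networks are those with $1\times1$ filters, applied to a single pixel.

Input pixels range over the cube $[-1,1]^{c_{in}}$. A \emph{local map} of radius $r$ is a family $\Phi$ of maps
\[
\Phi_n:([-1,1]^{c_{in}})^{\Lambda_n}\to(\RR^{c_{out}})^{\Lambda_n},\qquad n\ge1,
\]
such that $\Phi_n(x)_v$ is a function of the shape $(\Lambda_n-v)\cap B_r$ and of the pixels $x_{v+k}$ with $k$ in this shape. That function does not otherwise depend on $n$ or $v$. We call $\Phi$ piecewise linear if every $\Phi_n$ is, and we put $\Lip(\Phi)=\sup_n\Lip(\Phi_n)$. Every network is a local map, every ReLU network is piecewise linear, and
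\begin{equation}\label{eq:product}
\Lip(\Nc)\le\Pi(\Nc).
\end{equation}

\subsection{Alternative Representation}

We first separate the spatial part of a local map from its nonlinear part. A \emph{shift} translates each channel by a vector of its own, with zero padding. For a fixed radius $R$, the \emph{type} of a pixel $v$ is the indicator vector $\tau(v)\in\{0,1\}^{B_R}$ of $(\Lambda_n-v)\cap B_R$. A \emph{typed contraction} is a map of the form
\[
G(y)_v=g_{\tau(v)}(y_v),
\]
where the finitely many maps $g_\tau:\RR^a\to\RR^b$ are $1$-Lipschitz.

\begin{lemma}\label{lem:patch}
Let $\Phi$ be a local map of radius $r$ with $\Lip(\Phi)\le1$. Let $\rho>r$ be an integer and $\kappa=|B_{\rho-r}|/|B_\rho|$. There are shifts $S_1,S_2$ and typed contractions $G_1,G_2,G_3$, independent of $n$, such that
\[
\kappa\,\Phi_n=G_3\circ S_2\circ G_2\circ S_1\circ G_1\qquad\text{for all }n.
\]
If $\Phi$ is piecewise linear, so are the $G_i$.
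\end{lemma}

Since $\kappa\to1$ as $\rho\to\infty$, the main task is to realize $1$-Lipschitz maps of a single pixel.

\subsection{Deformation of Distances}

Let $\Xc\subset\RR^a$ be a finite simplicial complex with vertices $v_1,\dots,v_M$. Let $\psi=(\psi_1,\dots,\psi_M)$ be its barycentric coordinates, so that $\psi_i\ge0$, $\sum_i\psi_i=1$ and $x=\sum_i\psi_i(x)v_i$. A pair $i<j$ is \emph{free} if no simplex contains both $v_i$ and $v_j$. In that case $\psi_i\psi_j=0$ on $\Xc$.

A \emph{folding} is a map $h:\Xc\to\RR^b$, affine on each simplex, for which the numbers
\[
D_{ij}=\norm{v_i-v_j}^2-\norm{h(v_i)-h(v_j)}^2
\]
are nonnegative for all pairs and zero for pairs that are not free. If $\Xc$ is a finite set, all pairs are free and every $1$-Lipschitz map is a folding.

Fix real numbers $\alpha,\beta,\alpha',\beta'$. An \emph{exchange} acts on a vector-valued function on $\Xc$. It makes the replacement
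\begin{equation}\label{eq:exchange}
c_{ij}(\alpha\psi_i+\beta\psi_j)\ \longmapsto\ c_{ij}(\alpha'\psi_i+\beta'\psi_j)
\end{equation}
in some coordinates, each with a free pair $(i,j)$ and a constant $c_{ij}>0$, and it keeps the other coordinates.

\begin{lemma}\label{lem:deform}
Let $\Xc$ have diameter at most $1$, let $h$ be a folding, and let $\eta>0$. Assume that
\[
\ell_1=\alpha^2-\alpha'^2\ge0,\qquad \ell_2=\beta^2-\beta'^2\ge0,\qquad \Gamma=2(\alpha'\beta'-\alpha\beta)>0,
\]
and that, for an integer $K$,
\begin{equation}\label{eq:conditions}
\ell_1+\ell_2\le\frac{\Gamma\eta^2}{2M},\qquad K\ge\frac{2M(\alpha^2+\beta^2)}{\Gamma\eta^2}.
\end{equation}
Then $h(x)$ is obtained from $(x,\eta\psi(x))$ by $K+1$ affine contractions alternating with $K$ exchanges. Each exchange acts on a function with at most $M+M^2/2$ coordinates.
\end{lemma}

Lemma~\ref{lem:deform} is the main step of the paper. An exchange brings $v_i$ and $v_j$ closer, by an amount proportional to $\Gamma$. As a side effect it shortens their distances to all vertices, by amounts proportional to $\ell_1$ and $\ell_2$. A ReLU neuron sends $\psi_i-b\psi_j$ to $\psi_i$, with $\Gamma=2b$ and $\ell_1+\ell_2=b^2$. The useful effect is of first order in $b$ and the side effect is of second order, so many small steps achieve any folding at negligible cost.

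\section{Spectral Analysis of Deep Networks}

We now state the main results. All proofs are deferred to Section~\ref{sec:proofs}.

\subsection{Exact Representation}

\begin{theorem}\label{thm:exact}
Let $\Phi$ be a piecewise linear local map, for example any ReLU network, and let $\gamma>\Lip(\Phi)$. There is a ReLU network $\Nc$ with filters of size at most $3\times3$ such that $\Pi(\Nc)\le\gamma$ and
\[
\Nc(x)=\Phi_n(x)\qquad\text{for all }n\text{ and all }x\in([-1,1]^{c_{in}})^{\Lambda_n}.
\]
Consequently,
\begin{equation}\label{eq:inf}
\Lip(\Phi)=\inf\{\Pi(\Nc):\ \Nc\text{ is a ReLU network that computes }\Phi\}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:exact} shows that the gap in \eqref{eq:product} is a property of the chosen weights and not of the map they compute. One network serves all image sizes, and the equality includes the boundary pixels. As ReLU is positively homogeneous, the spectral product can be distributed over the layers at will. If $\Lip(\Phi)<1$, all layers can therefore have spectral norm at most one.

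\subsection{Universal Activation Functions}

The squared distance that $\phi$ removes between two numbers is
\[
d_\phi(s,t)=(s-t)^2-(\phi(s)-\phi(t))^2\ge0 .
\]

\begin{theorem}\label{thm:activation}
Let $\phi:\RR\to\RR$ have Lipschitz constant $1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every local map $\Phi$ with $\Lip(\Phi)\le1$ and every $\epsilon>0$, there is a $\phi$-network $\Nc$ with filters of size at most $3\times3$ such that
\[
\Pi(\Nc)\le1,\qquad \sup_{n,x,v}\norm{\Nc(x)_v-\Phi_n(x)_v}\le\epsilon .
\]
\item[(ii)] For all $a,b$, every $1$-Lipschitz map from a compact subset of $\RR^a$ to $\RR^b$ is a uniform limit of fully-connected $\phi$-networks with $\Pi\le1$.
\item[(iii)] The absolute value on $\{-1,0,1\}$ is a limit of fully-connected $\phi$-networks with $\Pi\le1$.
\item[(iv)] There is \emph{no} constant $C$ such that
\begin{equation}\label{eq:triangle}
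d_\phi(r,t)\le C\big(d_\phi(r,s)+d_\phi(s,t)\big)\qquad\text{for all }r,s,t\in\RR .
\end{equation}
\end{enumerate}
If \eqref{eq:triangle} holds with some $C\ge2$, the error in (iii) is at least $1/(2C-1)$, whatever the depth and width.
\end{theorem}

We call $\phi$ \emph{universal} when these conditions hold. Without a norm constraint, a continuous activation gives universal approximation exactly when it is not a polynomial \cite{leshno}. Theorem~\ref{thm:activation} is the corresponding criterion under a spectral constraint. It also shows that one test on three points decides the matter for all maps in all dimensions.

\begin{remark}
GroupSort sorts the channels within groups of a fixed size, at least two. The largest entry of $(t,0,\dots,0)$ is $\relu(t)$. Inserting zero channels and selecting channels does not change spectral norms, so every ReLU network is a GroupSort network with the same spectral product. ReLU is universal by Corollary~\ref{cor:list} below. Hence Theorem~\ref{thm:exact} and statements (i) and (ii) hold for GroupSort, which answers the question in \cite{anil}.
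\end{remark}

\subsection{Depth Bounds}

For data $(x_i,y_i)$ with distinct $x_i$, no interpolating network has a spectral product below
\[
\lambda=\max_{i\ne j}\frac{\norm{y_i-y_j}}{\norm{x_i-x_j}} .
\]
This value can be approached by networks whose depth and hidden widths do not depend on the input and output dimensions.

\begin{theorem}\label{thm:size}
Let $x_1,\dots,x_N\in\RR^a$ be distinct, $N\ge2$, and let $\Delta$ be the ratio of their largest to their smallest distance. For all $y_1,\dots,y_N\in\RR^b$ and $0<\epsilon\le1$, there is a fully-connected ReLU network with
\[
\Nc(x_i)=y_i\ \text{ for all }i,\qquad \Pi(\Nc)\le(1+\epsilon)\lambda,
\]
whose hidden widths are at most $2N^2$ and whose depth is at most $3+2N^8\Delta^4\epsilon^{-2}$.
\end{theorem}

We do not claim that these exponents are optimal. The next result shows that the depth must grow at least linearly in $1/\epsilon$. Put $\gamma_k=\cos^k(\pi/(2k))$, so that $1-\gamma_k\sim\pi^2/(8k)$.

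\begin{theorem}\label{thm:depth}
Let $e_L$ be the infimum of $\max_{|t|\le1}\big|\Nc(t)-|t|\big|$ over fully-connected ReLU networks of depth $L\ge2$ with $\Pi(\Nc)\le1$. Then
\[
\frac{1-\gamma_{L+1}}2\le e_L\le\frac{1-\gamma_{\lfloor L/2\rfloor}}2 ,
\]
so $e_L=\Theta(1/L)$. The upper bound is attained with width $2$. The lower bound holds on $\{-1,0,1\}$, for every width and every nondecreasing activation.
\end{theorem}

In particular, the infimum in \eqref{eq:inf} need not be attained. This reconciles Theorem~\ref{thm:exact} with the spectral norm obstructions of \cite{anil,neumayer}, which exclude attainment only.

\section{Examples}

\subsection{Common Activation Functions}

\begin{corollary}\label{cor:list}
Let $\phi$ have Lipschitz constant $1$.
\begin{enumerate}
\item[(a)] If $\phi$ is not affine and has slope $1$ or slope $-1$ on some interval, then $\phi$ is universal. This covers ReLU, leaky ReLU, ELU, the hard tanh and the absolute value. Softplus is also universal.
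\item[(b)] If $\phi$ is real-analytic and $\limsup_{|t|\to\infty}|\phi'(t)|<1$, then $\phi$ is not universal. This covers tanh, arctan, the sigmoid, GELU and SiLU, each divided by its Lipschitz constant.
\end{enumerate}
\end{corollary}

\subsection{Spectral Regularization}

By \eqref{eq:inf}, penalizing a loss by $\Pi(\Nc)$ and penalizing it by $\Lip(\Nc)$ give the same optimal value over ReLU networks of all sizes. By Theorem~\ref{thm:activation} and Kantorovich--Rubinstein duality, the supremum of $\int\Nc\,d(\mu-\nu)$ over scalar ReLU networks with $\Pi\le1$ is the Wasserstein-$1$ distance between compactly supported probability measures $\mu$ and $\nu$.

These conclusions depend on using $\norm{F}_2$ itself. Suppose it is replaced by the cheaper bound $\sum_k\norm{T_k}_2$, which is proposed as a regularizer in \cite{yi}, and let $\Pi_1(\Nc)$ be the resulting product. Then $\Nc$ is $\Pi_1(\Nc)$-Lipschitz for the norm $\max_v\norm{x_v}$. For $m$ a power of two, the Rudin--Shapiro signs \cite{rudin} give a single-channel filter with $m$ entries $\pm1/\sqrt{2m}$ and $\norm{F}_2\le1$. On the two images that match these signs and their negatives, it outputs $\pm\sqrt{m/2}$ at one pixel. Any network within $\epsilon$ of this $1$-Lipschitz layer at every pixel thus has
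\[
\Pi_1(\Nc)\ge\sqrt{m/2}-\epsilon .
\]
The cheaper bound can lose an arbitrarily large factor, and depth does not recover it.

\section{Conclusion}

On bounded inputs, the spectral norms of the layers of ReLU networks express exactly the Euclidean Lipschitz constant, once depth and width are free. This holds for zero-padded convolutional layers, uniformly in the image size. For other activations, a three-point inequality decides whether the spectral constraint restricts approximation. The optimal size of the networks, and whether gradient training finds them, remain open.

\newpage
\section*{\Large Appendix}

Section~\ref{sec:prelim} fixes notation and states the published results we use. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:discussion} treats higher dimensions, orthogonal weights and unbounded inputs.

\section{Notations and Preliminaries}\label{sec:prelim}

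\subsection{Notations and Definitions}

Vector norms are Euclidean, and $\norm{W}_2$ is the spectral norm of a matrix. An \emph{affine contraction} is a map $y\mapsto Wy+b$ with $\norm{W}_2\le1$. A map is \emph{piecewise linear} if it is continuous and its domain is a finite union of convex polyhedra on each of which it is affine. On a compact polyhedron, such a map is affine on the simplices of some triangulation.

We compose networks $\Nc_2\circ\Nc_1$ only when the first filter of $\Nc_2$ is $1\times1$. That filter then merges with the last layer of $\Nc_1$ without enlarging it. The result is a network, and $\Pi(\Nc_2\circ\Nc_1)\le\Pi(\Nc_2)\Pi(\Nc_1)$.

\subsection{Quoted Results}

\begin{enumerate}
\item[(F1)] Every piecewise linear function on $\RR^a$ is computed by a fully-connected ReLU network \cite[Theorem~2.1]{arora}. The same follows on a compact polyhedron, since piecewise linear functions extend from there to $\RR^a$.
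\item[(F2)] If $\phi$ is continuous and not a polynomial, the functions $\phi(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact subset of $\RR^a$ \cite{leshno}.
\item[(F3)] Let each simplex of a finite simplicial complex carry a nondegenerate Euclidean metric, and let these metrics agree on common faces. Then there are a finite subdivision and a continuous map into a Euclidean space that is an affine isometry on each simplex of the subdivision. This goes back to Zalgaller \cite{zalgaller} and Krat \cite{krat}; see Minemyer \cite{minemyer} for a stronger statement.
\end{enumerate}
Facts (F1) and (F2) are used with no control of the weights. Facts (F1) and (F3) are needed only for Theorem~\ref{thm:exact}.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
We apply $\Phi$ to every patch $u+B_\rho$ that meets the image and average the results, as is customary in patch-based image processing. A patch whose center $u$ lies outside the image is stored at the nearest pixel. Let $\pi(u)$ be the point of $\Lambda_n$ nearest to $u\in\ZZ^2$, and take types of radius $R=2\rho$.

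The channels are grouped into slots indexed by $(s,b)\in B_\rho\times B_\rho$. For $v\in\Lambda_n$ and $u\in v+B_\rho$, the slot of the pair $(u,v)$ is
\[
(s,b)=(u-\pi(u),\ v-u).
\]
Here $s\in B_\rho$, because in each coordinate $\pi(u)$ is at least as close to $u$ as $v$ is. For fixed $v$ these $|B_\rho|$ slots are distinct, and they are determined by the type of $v$.

At the pixel $v$, the map $G_1$ writes $|B_\rho|^{-1/2}x_v$ into the slots of all pairs $(u,v)$ and zero into the others. This is a linear isometry. The shift $S_1$ translates the slot $(s,b)$ by $-s-b$, so it carries the entry of the pair $(u,v)$ from $v$ to $\pi(u)$.

At the pixel $p$, the map $G_2$ treats separately each $s\in B_\rho$ with $\pi(p+s)=p$. Put $u=p+s$. For each $b\in B_\rho$ with $u+b\in\Lambda_n$, multiply the slot $(s,b)$ by $|B_\rho|^{1/2}$, clip it to $[-1,1]^{c_{in}}$, and take the result as pixel $u+b$ of an image $x^u$. Set all other pixels of $x^u$ to zero. Then write
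\[
|B_\rho|^{-1/2}\,\Phi_n(x^u)_{u+b}
\]
into the output slot $(s,b)$, for each $b\in B_{\rho-r}$ with $u+b\in\Lambda_n$. All remaining output slots are zero.

This map of one pixel is $1$-Lipschitz, because clipping and $\Phi_n$ are $1$-Lipschitz and different $s$ use disjoint slots. By locality it depends on $n$ and $p$ only through $(\Lambda_n-p)\cap B_{2\rho}$. It is piecewise linear if $\Phi$ is. On the input $S_1G_1x$, the image $x^u$ agrees with $x$ on $(u+B_\rho)\cap\Lambda_n$. Hence $\Phi_n(x^u)_{u+b}=\Phi_n(x)_{u+b}$ for the indices $b$ used above.

The shift $S_2$ translates the slot $(s,b)$ by $s+b$. At the pixel $v$, the map $G_3$ adds the slots of all pairs $(u,v)$ and multiplies by $|B_\rho|^{-1/2}$. It is the adjoint of an isometry. The $|B_{\rho-r}|$ slots with $v-u\in B_{\rho-r}$ contain $|B_\rho|^{-1/2}\Phi_n(x)_v$, and the other slots in the sum contain zero. The output is $\kappa\Phi_n(x)_v$.
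\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deform}]
Let $H=\{\xi\in\RR^M:\sum_i\xi_i=0\}$. To a function $y=Y\psi+y_0$ on $\Xc$ we attach the quadratic form $Q_y(\xi)=\norm{Y\xi}^2$ on $H$. Every nonnegative form on $H$ belongs to such a function with $M$ coordinates. Moreover,
\begin{equation}\label{eq:domination}
Q_{y'}\le Q_y\quad\Longrightarrow\quad y'=A\circ y\ \text{ for an affine contraction }A .
\end{equation}
To see this, define $W$ by $WY\xi=Y'\xi$ on $YH$ and by zero on its orthogonal complement. Then $W$ is a well-defined contraction, and $y'-Wy$ is constant because $\psi(x)-\psi(x')\in H$.

Let $V$ and $U$ be the matrices with columns $v_i$ and $h(v_i)$, so that $x=V\psi$ and $h=U\psi$. For $\xi\in H$ we have $\norm{V\xi}^2=-\sum_{i<j}\xi_i\xi_j\norm{v_i-v_j}^2$, and likewise for $U$. Therefore
\begin{equation}\label{eq:difference}
\norm{U\xi}^2-\norm{V\xi}^2=\sum_{i<j}D_{ij}\xi_i\xi_j .
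\end{equation}
The sums below run over the pairs with $D_{ij}>0$, which are all free. Put $c_{ij}^2=D_{ij}/(K\Gamma)$ and define
\begin{gather*}
P(\xi)=\sum c_{ij}^2(\alpha\xi_i+\beta\xi_j)^2,\qquad
P'(\xi)=\sum c_{ij}^2(\alpha'\xi_i+\beta'\xi_j)^2,\\
E(\xi)=\frac1\Gamma\sum D_{ij}(\ell_1\xi_i^2+\ell_2\xi_j^2).
\end{gather*}
Expanding the squares and using \eqref{eq:difference} gives
\[
K(P'-P)(\xi)=\norm{U\xi}^2-\norm{V\xi}^2-E(\xi).
\]
Since $D_{ij}\le1$, the Cauchy--Schwarz inequality and \eqref{eq:conditions} give
\[
0\le E(\xi)\le\frac{M(\ell_1+\ell_2)}\Gamma\norm\xi^2\le\frac{\eta^2}2\norm\xi^2,\qquad
P(\xi)\le\frac{M(\alpha^2+\beta^2)}{K\Gamma}\norm\xi^2\le\frac{\eta^2}2\norm\xi^2 .
\]
For $m=0,\dots,K$ and $t=m/K$, let
\[
Q_m(\xi)=(1-t)\norm{V\xi}^2+t\norm{U\xi}^2+\eta^2\norm\xi^2-tE(\xi).
\]
Then $Q_m\ge P$ and $Q_{m+1}=Q_m-P+P'$. The function $(x,\eta\psi)$ has the form $Q_0$.

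Suppose that we have reached a function with the form $Q_m$, where $m<K$. Choose a function $z$ with $M$ coordinates and the form $Q_m-P$. By \eqref{eq:domination}, an affine contraction produces
\[
\big(z,\ (c_{ij}(\alpha\psi_i+\beta\psi_j))_{ij}\big),
\]
which also has the form $Q_m$. One exchange turns this into a function with the form $Q_m-P+P'=Q_{m+1}$. After $K$ exchanges the form is $Q_K\ge\norm{U\xi}^2$, and \eqref{eq:domination} produces $h$.
\end{proof}

\begin{remark}
Linear interpolation of squared distances in a higher-dimensional space is the ``leapfrog'' motion used by Alexander \cite{alexander} and by Bezdek and Connelly \cite{bezdek}. Quadratic forms in the increments of neurons underlie the Lipschitz certificates of Fazlyab et al.\ \cite{fazlyab}. The additional ingredient here is the small summand $\eta\psi$. It keeps the forms positive definite, which lets single neurons carry out the motion.
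\end{remark}

\subsection{Proof of Theorem 1}

\emph{Step 1: foldings.} We show that every folding $h$ is computed by fully-connected ReLU networks with $\Pi$ arbitrarily close to $1$. Scaling the first layer and inversely scaling the last does not change $\Pi$, so we may assume that $\Xc$ has diameter at most $1$. A bounded coordinate $z$ passes through a ReLU layer at no cost, since $z=\relu(z+t_0)-t_0$ for large $t_0$.

By (F1), some ReLU network computes $\psi$ on $\Xc$. Let $L_0$ be its depth and let $\Pi_0$ bound its spectral product. Take $0<\eta\le1$. By homogeneity, $\eta\psi$ is computed by a network whose first matrix has norm at most $\eta\Pi_0$ and whose other matrices have norm $1$. We run it in parallel with the identity. This computes $(x,\eta\psi)$ with a first matrix of norm at most $(1+\eta^2\Pi_0^2)^{1/2}$, followed by block diagonal matrices of norm $1$.

Now put $b=\eta^2/M$ and $(\alpha,\beta,\alpha',\beta')=(1,-b,1,0)$. For a free pair, $\psi_i\psi_j=0$ implies
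\[
\relu\big(c_{ij}(\psi_i-b\psi_j)\big)=c_{ij}\psi_i\qquad\text{on all of }\Xc .
\]
An exchange is therefore one ReLU layer. We have $\Gamma=2b$ and $\ell_1+\ell_2=b^2$, so \eqref{eq:conditions} holds with $K=\lceil2M^2/\eta^4\rceil$. By Lemma~\ref{lem:deform}, a ReLU network computes $h$ with
\begin{equation}\label{eq:cost}
\Pi\le(1+\eta^2\Pi_0^2)^{1/2},\qquad\text{depth }L_0+\lceil2M^2/\eta^4\rceil .
\end{equation}
The claim follows as $\eta\to0$.

\emph{Step 2: shifts.} A coordinatewise monotone lattice path between two points of $\Lambda_n$ stays in $\Lambda_n$. Hence every shift is a product of shifts $S$ whose translation vectors lie in $B_1$. Such an $S$ has a $3\times3$ filter and a unitary spectral density matrix. For any activation $\phi$, any $t_0\in\RR$ and any $\mu>0$, consider
\begin{equation}\label{eq:shift}
y\longmapsto S\,\frac{\phi(t_0+\mu y/\sqrt2)-\phi(t_0-\mu y/\sqrt2)}{\sqrt2\,\mu}.
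\end{equation}
This is a network of depth one. Its first filter is $1\times1$ and has norm $\mu$, and its second filter has norm $1/\mu$. For ReLU, with $\mu=1$ and $t_0$ large, it equals $Sy$ on all images with pixels in a given bounded set.

\emph{Step 3: typed contractions.} Let $G$ be a typed contraction given by piecewise linear maps $g_\tau$, and let the pixels of its input lie in a cube $Y$. We show that ReLU networks compute $G$ with $\Pi$ arbitrarily close to $1$.

Use biases to append one channel for each $k\in B_R$, with a constant value $q>0$. Translate channel $k$ by $-k$, using Step 2. Because of the zero padding, this channel now equals $q$ at $v$ if $v+k\in\Lambda_n$, and $0$ otherwise. The pixel $v$ thus holds $(y_v,q\tau(v))$, and the spectral product so far is $1$. It remains to compute
\begin{equation}\label{eq:gated}
\widehat g(y,q\tau)=g_\tau(y)\qquad\text{on }\ \Xc=\bigcup_\tau Y\times\{q\tau\}
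\end{equation}
with $1\times1$ filters.

Fix $0<\theta<1$. For each $\tau$, triangulate $Y$ so that $g_\tau$ is affine on each simplex. The expression
\[
\norm{y-y'}^2-\theta^2\norm{g_\tau(y)-g_\tau(y')}^2
\]
is the square of a nondegenerate Euclidean metric on each simplex, and these metrics agree on common faces. Let $f_\tau$ be the map given by (F3). Then $h_\tau=(\theta g_\tau,f_\tau)$ preserves the original distances on each simplex of a subdivision of $Y$. A segment in the convex set $Y$ splits into finitely many pieces, each contained in one simplex. Hence $h_\tau$ is $1$-Lipschitz on $Y$.

Adding zero coordinates, we may assume that all $h_\tau$ take values in one space. Choose $q$ at least as large as the diameter of $\bigcup_\tau h_\tau(Y)$. Different components of $\Xc$ are at distance at least $q$, so $h(y,q\tau)=h_\tau(y)$ is a folding of $\Xc$. Apply Step 1, discard the coordinates $f_\tau$, and divide by $\theta$. This computes $\widehat g$ with $\Pi$ at most $1/\theta$ plus an arbitrarily small amount. Let $\theta\to1$.

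\emph{Step 4: assembly.} Choose $\gamma'$ with $\Lip(\Phi)<\gamma'<\gamma$, and then $\rho$ with $\gamma'/\kappa<\gamma$. Apply Lemma~\ref{lem:patch} to $\Phi/\gamma'$. The pixels of all intermediate images lie in cubes that do not depend on $n$. By Steps 2 and 3, the five factors are computed by networks whose first filters are $1\times1$ and whose spectral products exceed $1$ by as little as we wish. We compose them and multiply the last layer by $\gamma'/\kappa$. This gives the required network, and \eqref{eq:inf} follows from \eqref{eq:product}. \qed

\subsection{Proof of Theorem 2}

For $c>0$ write $\phi_c(t)=c\,\phi(t/c)$.

\emph{(iv) implies (ii).} Let $\Cc$ be the class of maps between Euclidean spaces that are locally uniform limits of fully-connected $\phi$-networks with $\Pi\le1$. It contains the affine contractions. It is closed under locally uniform limits and, since its members are $1$-Lipschitz, under composition.

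We first show that $\Cc$ contains the maps
\begin{equation}\label{eq:partial}
(y,z)\longmapsto(\phi_c(y),z),\qquad y\in\RR,\ z\in\RR^k .
\end{equation}
Let $\phi$ be differentiable at $t_0$, and let $m\ge1$. The first layer outputs $y/c$ together with $m$ copies of $t_0+z/(c\sqrt m)$, and it has norm $1/c$. After the activation, the second layer multiplies the first coordinate by $c$ and sums the copies with weights $\pm c/\sqrt m$, all of the same sign. It has norm $c$. With a suitable bias, the output is
\[
\Big(\phi_c(y),\ \pm c\sqrt m\,\big[\phi\big(t_0+z/(c\sqrt m)\big)-\phi(t_0)\big]\Big).
\]
For the right sign this tends to $(\phi_c(y),|\phi'(t_0)|z)$ as $m\to\infty$. The supremum of $|\phi'(t_0)|$ is $\Lip(\phi)=1$, so \eqref{eq:partial} belongs to $\Cc$. By composition, we may apply maps $\phi_c$ with different constants $c$ to any chosen coordinates and keep the others.

Let $h$ be $1$-Lipschitz on a finite set $\Xc$, which we scale to diameter at most $1$. A polynomial with Lipschitz constant $1$ has $d_\phi=0$ and satisfies \eqref{eq:triangle}, so $\phi$ is not a polynomial. By (F2) and finite dimensionality, $\psi(x)=W_1\phi(W_0x+b_0)$ on $\Xc$ for some $W_0,W_1,b_0$. Given $\epsilon>0$, take $c>0$ so small that the affine map
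\[
A(x)=\big(x,\ c(W_0x+b_0)\big)
\]
has norm at most $1+\epsilon$. Apply $\phi_c$ to the second block and then multiply that block by $W_1/\norm{W_1}_2$. These operations are in $\Cc$, and they produce $(x,\eta\psi)$ with $\eta=c/\norm{W_1}_2$.

For real $r,s,t$ put
\[
\alpha=r-s,\quad\beta=t-s,\quad\alpha'=\phi(r)-\phi(s),\quad\beta'=\phi(t)-\phi(s).
\]
A direct expansion gives
\[
\ell_1=d_\phi(r,s),\qquad\ell_2=d_\phi(s,t),\qquad\Gamma=d_\phi(r,t)-\ell_1-\ell_2 .
\]
By (iv) we can choose a triple that violates \eqref{eq:triangle} with $C=1+2M/\eta^2$. Then $\Gamma>0$ and the first condition in \eqref{eq:conditions} holds. The second holds for large $K$. On the finite set $\Xc$, the vector $\psi(x)$ is a standard basis vector. Hence the map
\[
y\longmapsto\phi_{c_{ij}}(y+c_{ij}s)-c_{ij}\phi(s)
\]
performs the replacement \eqref{eq:exchange}, and every exchange is carried out by a member of $\Cc$.

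Lemma~\ref{lem:deform} now gives $h=g\circ A$ on $\Xc$ with $g\in\Cc$. Thus $h/(1+\epsilon)$ is a limit on $\Xc$ of networks with $\Pi\le1$. As $\epsilon$ is arbitrary, so is $h$. For a compact domain, apply this to a finite $\delta$-net. The target and the network are both $1$-Lipschitz, so the error on the whole domain exceeds the error on the net by at most $2\delta$.

\emph{(ii) implies (i).} The pixels of $\Phi_n(x)$ are bounded uniformly in $n$ and $x$, so it suffices to approximate $\kappa\Phi$ for large $\rho$. By Lemma~\ref{lem:patch} and the construction leading to \eqref{eq:gated}, $\kappa\Phi$ is a finite composition of three kinds of maps, each acting on images with pixels in a fixed compact set.
\begin{itemize}
\item Maps that append constant channels. These are networks with $\Pi=1$.
\item Shifts by vectors in $B_1$. As $\mu\to0$, the network \eqref{eq:shift} tends to $\phi'(t_0)Sy$. We choose $|\phi'(t_0)|$ close to $1$ and correct the sign.
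\item Pixelwise maps $\widehat g$ as in \eqref{eq:gated}. These are $1$-Lipschitz once $q$ is at least the diameter of $\bigcup_\tau g_\tau(Y)$, so (ii) applies.
\end{itemize}
Each factor is thus approximated by networks with $\Pi\le1$ and a $1\times1$ first filter, in the norm $\max_v\norm{y_v}$ and uniformly in $n$. Any fixed network is Lipschitz in this norm, with a constant independent of $n$. We therefore choose the approximations from the last factor to the first, each accurate enough for those already chosen. Their composition proves (i).

\emph{(i) implies (iii).} Apply (i) to the pixelwise absolute value and take $n=1$. Each layer then acts by its central coefficient $T_0$, and $\norm{T_0}_2\le\norm F_2$.

\emph{(iii) implies (iv), and the error bound.} Suppose that \eqref{eq:triangle} holds with $C\ge2$. Let $\Nc$ be fully-connected with $\Pi(\Nc)\le1$. If a weight matrix vanishes, $\Nc$ is constant and its error is at least $1/2$. Otherwise, divide the output of each layer by the product of the norms up to that layer. This shows that
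\begin{equation}\label{eq:normalized}
\Nc\text{ is an alternating composition of affine contractions and entrywise maps }\phi_c .
\end{equation}
For any map $g$ put $d_g(x,y)=\norm{x-y}^2-\norm{g(x)-g(y)}^2$. Then
\[
d_{g\circ f}(x,y)=d_f(x,y)+d_g(f(x),f(y)).
\]
Hence inequality \eqref{eq:triangle}, with a fixed $C$, is preserved by composition. It holds for entrywise $\phi_c$, by scaling and summing over the coordinates. It holds with constant $2$ for an affine contraction, whose $d$ is the squared seminorm $\norm{(I-W^\top W)^{1/2}(x-y)}^2$. So it holds for $d_\Nc$.

Let $\epsilon$ be the error of $\Nc$ on $\{-1,0,1\}$. We may assume $\epsilon<1/2$. Then $d_\Nc(-1,1)\ge4-4\epsilon^2$ and $d_\Nc(\pm1,0)\le1-(1-2\epsilon)^2=4\epsilon(1-\epsilon)$. It follows that $1+\epsilon\le2C\epsilon$, that is, $\epsilon\ge1/(2C-1)$. \qed

\subsection{Proof of Theorem 3}

If $\lambda=0$, a constant network suffices. Otherwise, scale so that the points have diameter $1$ and $\lambda=1$. Projecting onto their affine hull, we may assume $a<N$. The map $x_i\mapsto y_i$ is a folding of a finite set.

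Let $u_{ij}=(x_j-x_i)/\norm{x_j-x_i}$. On the data we have
\[
\psi_i(x)=\relu\Big(1-\sum_{j\ne i}\relu\big(\Delta\,u_{ij}\cdot(x-x_i)\big)\Big),
\]
because the sum vanishes at $x_i$ and is at least $1$ at every other data point. This network has depth $2$. Its first matrix has fewer than $N^2$ rows, each of norm $\Delta$. Its second matrix has norm $\sqrt{N-1}$, and its third is the identity. We may therefore take $\Pi_0=N^{3/2}\Delta$.

Apply \eqref{eq:cost} with $M=N$ and $\eta^2=\epsilon/(N^3\Delta^2)$. The spectral product is at most $\sqrt{1+\epsilon}$, and the depth is $2+\lceil2N^8\Delta^4\epsilon^{-2}\rceil$. Each hidden layer has at most $N+N^2\le2N^2$ neurons. \qed

\subsection{Proof of Theorem 4}

\emph{Upper bound.} The construction is the one by which a sequence of slightly rotated polarizers turns light with little loss. Embed $[-1,1]$ in the plane by $t\mapsto(t,0)$. The image consists of two arms, at polar angles $0$ and $\pi$. On a bounded set, the metric projection onto a half-plane is one ReLU layer of width $2$ between two orthogonal maps.

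Let $k=\lfloor L/2\rfloor$ and $\delta=\pi/(2k)$. For $j=1,\dots,k$, project onto the half-plane of polar angles $[-j\delta,\pi-j\delta]$. Each step fixes the positive arm, turns the negative arm by $\delta$, and multiplies its length by $\cos\delta$. Then, for $j=1,\dots,k$, project onto the half-plane of angles $[j\delta,\pi+j\delta]$. These steps fix the negative arm and turn the positive one. Both arms end at the angle $\pi/2$, so $t$ is sent to $(0,\gamma_k|t|)$.

Output the second coordinate plus $(1-\gamma_k)/2$. The error is $(1-\gamma_k)/2$. If $L$ is odd, add a layer that acts as the identity.

\emph{Lower bound.} Let $\phi$ be nondecreasing, and let $\Nc$ have $\Pi(\Nc)\le1$ and error $\epsilon$ on $\{-1,0,1\}$. We may assume $\epsilon<1/2$. Write $\Nc$ as in \eqref{eq:normalized} and group it into $L+1$ stages. Each stage is an affine contraction followed by an activation, except that the last has no activation.

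Let $u$ be the difference between the states for the inputs $1$ and $0$, and let $w$ be the difference for $-1$ and $0$. At the start, $u=1$ and $w=-1$, so their angle is $\pi$. At the end, both are real numbers at least $1-2\epsilon>0$, so their angle is $0$. In particular, neither vanishes at any stage.

A stage with matrix $W$ sends $u$ to $DWu$, where $D$ is a diagonal matrix of difference quotients with entries in $[0,1]$. The map $J=(W;(I-W^\top W)^{1/2})$, with the two blocks stacked, is an isometry. Put $u'=(DWu;0)$. Then
\[
\langle Ju,u'\rangle=\langle Wu,DWu\rangle\ge\norm{u'}^2 .
\]
The angle $\vartheta$ between $Ju$ and $u'$ is therefore less than $\pi/2$, and $\norm{u'}\le\norm u\cos\vartheta$. The same holds for $w$, with the same $J$ and an angle $\vartheta'$. By the triangle inequality on the sphere, the stage decreases the angle between $u$ and $w$ by at most $\vartheta+\vartheta'$.

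The $2L+2$ angles obtained in this way sum to at least $\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,
\[
(1-2\epsilon)^2\le\prod\cos\vartheta\cos\vartheta'\le\cos^{2L+2}\frac{\pi}{2L+2}=\gamma_{L+1}^2 .
\]
This is the lower bound. \qed

\subsection{Proof of Corollary 1}

For $s<t$ we have
\begin{equation}\label{eq:integrals}
d_\phi(s,t)=\int_s^t(1-\phi')\cdot\int_s^t(1+\phi').
\end{equation}

(a) Condition \eqref{eq:triangle} is unchanged when $\phi(t)$ is replaced by $\pm\phi(\pm t)$. We may thus assume that $\phi$ has slope $1$ on a maximal interval with a finite left endpoint $s$. Fix $t>s$ in that interval. For $r<s$, maximality gives $\nu=\int_r^s(1-\phi')>0$. By \eqref{eq:integrals},
\[
d_\phi(s,t)=0,\qquad d_\phi(r,s)\le2\nu(s-r),\qquad d_\phi(r,t)\ge2\nu(t-s).
\]
Letting $r$ increase to $s$ violates \eqref{eq:triangle} for every $C$. If softplus satisfied \eqref{eq:triangle}, all its rescalings $\phi_c$ would do so with the same constant. So would their limit ReLU as $c\to0$, which we have just excluded.

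(b) Let $w$ be either of the functions $1\pm\phi'$. It is analytic, nonnegative and bounded, and it is bounded away from zero outside a compact set. It therefore has finitely many zeros $t_j$, of finite orders $m_j$, and it is comparable to $\prod_j\min(1,|t-t_j|)^{m_j}$. Its average over an interval $I$ is then comparable to
\[
\prod_j\min\big(1,\ |I|+\operatorname{dist}(t_j,I)\big)^{m_j},
\]
with constants independent of $I$. For the lower estimate, note that on at least half of $I$ every $|t-t_j|$ exceeds a fixed multiple of $|I|$. It follows that $\int_{3I}w\le C_0\int_Iw$, where $3I$ is the concentric interval of three times the length.

Given $r,s,t$, let $I$ be the longer of the intervals joining $r$ to $s$ and $s$ to $t$. Then $r,t\in3I$, and \eqref{eq:integrals} gives \eqref{eq:triangle} with $C=C_0^2$. The derivatives of tanh, arctan and the sigmoid tend to $0$ at infinity. Those of GELU and SiLU tend to $0$ and $1$ and have maxima greater than $1$. All five therefore satisfy the hypothesis after normalization. \qed

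\section{Extensions and Discussions}\label{sec:discussion}

\subsection{Higher Dimensional Convolution}

The proofs use only that $\Lambda_n$ and $B_r$ are boxes. Theorems~\ref{thm:exact} and~\ref{thm:activation} therefore hold for convolutions in any dimension. They also hold for rectangular images, with $\Lip(\Phi)$ taken over all boxes.

\subsection{Orthogonal Weights}

Let a fully-connected ReLU network have $\Pi\le1$. By homogeneity and by adding zero channels, we may assume that all weights are $m\times m$ contractions. Each is the upper left block of an orthogonal $2m\times2m$ matrix. Give every layer its own group of $m$ auxiliary channels, on which the other layers act by the identity matrix with zero bias. The group is zero until its layer is reached, and it is never read afterwards. The same map is thus computed by square orthogonal layers, after padding the input with zeros and before discarding the auxiliary outputs. Hence ReLU networks remain universal when all singular values of all layers equal one.

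\subsection{Unbounded Inputs}

The bounded range of the inputs cannot be dropped from Theorem~\ref{thm:exact}. Suppose that a ReLU network computes $|t|$ on all of $\RR$. Rescaling $t$ and passing to the limit shows that the same weights compute $|t|$ with zero biases. The identity $\norm{\relu(z)}^2+\norm{\relu(-z)}^2=\norm z^2$, applied to the first layer at $t=\pm1$, then gives $\Pi\ge\sqrt2$ at every depth.

\end{document}
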